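# Locally Designed Linear Containment Control Under Correlated Attacks: Fractal Gains Are Order-Optimal for Single-Input Followers but Not in General

Claude

*Autonomous unpublished manuscript*

**Abstract**—Resilient containment protocols usually let each follower compute its gains from its own model. We determine the cost of this practice when all sensors and actuators suffer unbounded attacks with bounded derivatives, and neighboring sensor attacks differ by a bounded amount. The follower graph is strongly connected, and the models range over known compact sets. Let $\gamma$ measure how far the followers are from sharing an equilibrium direction. With shared models, the optimal ultimate error has order $\gamma^{-1}$. We study stable linear time-invariant protocols whose gains are chosen locally, without knowledge of $\gamma$. For single-input followers whose common model set contains a nondegenerate arc, the best worst-case error of gains that are $\alpha$-Hölder in the model has order exactly $\gamma^{-\max\{1,2\alpha\}}$. Thus smooth designs square the optimal error, while a nowhere differentiable design of fixed finite order attains the optimal order. For an explicit family of six-state networks with multi-input followers, every Borel measurable local design of any order has worst-case error at least of order $\gamma^{-2}$. This bound is attained, and it persists if the followers first exchange any fixed number of bits.

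**Index Terms**—Attack-resilient control, correlated attacks, heterogeneous multi-agent systems, limited model information, lower bounds.

## I. Introduction

A follower in a multi-agent system (MAS) typically knows its own dynamics and receives signals, but not models, from its neighbors. Cooperative controllers are therefore built from local computations, such as one Riccati equation per follower. Zuo, Zhang and Wang [1] proposed such a controller for containment under unbounded actuator attacks and unbounded, correlated sensor attacks. Later work treats exponentially growing attacks on the input and observer channels [2], and actuator attacks with undisclosed leader dynamics [3]. The controllers in [2], [3] use uncorrupted local measurements.

When every sensor is corrupted, a covert attack [4], [5] can move a follower along its equilibria without changing its measurements. Correlation forces the attacker to move all followers together. Protection therefore comes from the differences between their equilibrium subspaces, which we quantify by a margin $\gamma$. This margin is a joint property of the models, and no follower can compute it alone. We ask how far the locally designed protocol of [1] can be improved.

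Design with limited model information was studied for linear quadratic costs in [6], [7]. Convergence rates of distributed linear solvers were related to data heterogeneity in [8]. The closest lower bound we know is that of Arjevani and Shamir [9]: first-order methods with oblivious coefficients cannot accelerate without knowing the strong convexity parameter. In our setting the coefficients may depend on the local data, and this changes the answer.

The following results hold for strongly connected follower graphs and compact model sets.

- One linear protocol with a damping parameter has error $O(\gamma^{-2})$ when designed locally with Lipschitz gains. It has the optimal error $O(\gamma^{-1})$ when one follower is told $\gamma$ (Theorem 1).

- For single-input followers whose common model set contains an arc of distinct equilibrium directions, the optimal exponent of $\alpha$-Hölder local linear designs is exactly $\max\{1,2\alpha\}$ (Theorem 2). At $\alpha=1/2$, a fixed linear network with fractal gains generates damping of order $\gamma$, although no follower is given $\gamma$.

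- For a family of multi-input networks of state dimension six, the optimal exponent of Borel local linear designs is $2$. Neither the controller order nor a fixed number of bits exchanged at design time can reduce it (Theorem 3).

These local-design lower bounds concern stable linear time-invariant protocols and designs that are given no lower bound on $\gamma$. Some such restriction is needed, since an unrestricted protocol can simply transmit the models. The protocol of [1] contains a nonlinear adaptive term, so we treat it separately and exhibit an exact trajectory with error of order $\gamma^{-2}$.

Our tools include heavy-ball dynamics [10] with Hessian-driven damping [11], Assouad's embedding theorem [12], and the rectangle property of communication protocols [13]. Theorem 3 also uses the smoothing effect of averaging over incident pairs, in the spirit of Lafforgue's estimate for spherical averages [14].

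Section II states the problem. Section III gives the controller and the matching lower bounds. Section IV works out an example, and Section V concludes.

## II. Preliminaries and Problem Statement

### A. Notations and Graph Theory

We write $\|\cdot\|$ for the Euclidean or spectral norm, $B^+$ for the pseudoinverse, $\operatorname{col}$ for stacking, and $\mathrm j=\sqrt{-1}$. Positive constants $c,C$ may change between lines. They may depend on the graph, the leader dynamics, the model sets and the design, but not on the particular models. We write $a\asymp b$ if $cb\le a\le Cb$.

For a stable proper scalar transfer function $H$, let $\|H\|_1$ be the $L_1$ norm of its impulse response plus the modulus of its feedthrough. This norm is submultiplicative and bounds $|H|$ on the closed right half-plane. It also gives $\limsup|Hw|\le\|H\|_1\limsup|w|$.

There are $N\ge2$ followers and a finite set $\mathscr L$ of leaders. Follower $i$ receives from $j\in\mathcal N_i$ with weight $a_{ij}>0$, and from leader $k$ if $g_{ik}>0$. The follower Laplacian is $\mathcal L$. Put $\mathcal G_k=\operatorname{diag}(g_{ik})$ and $\mathcal H=\mathcal L+\sum_k\mathcal G_k$.

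### B. Problem Formulation

As in [1], the dynamics and measurements are

$$\dot x_i=A_ix_i+B_i(u_i+\delta_i^a),\qquad \bar x_i=x_i+\delta_i^s,\qquad \dot x_k=Sx_k\quad(k\in\mathscr L),\tag{1}$$

with states in $\mathbb R^n$ and $u_i\in\mathbb R^{m_i}$, $m_i\ge1$. Attacks are continuously differentiable, and their *size* is

$$\sup_{t\ge0}\ \max_{i,\ j\in\mathcal N_i}\ \max\big\{\|\dot\delta_i^s\|,\ \|\dot\delta_i^a\|,\ \|\delta_i^s-\delta_j^s\|\big\}.$$

Attacks of finite size form the class considered in [1]. They may be unbounded.

**Assumption 1:** The follower graph is strongly connected, and some $g_{ik}$ is positive.

**Assumption 2:** The model $\theta_i=(A_i,B_i)$ lies in a known compact set $\Theta_i$, called its *catalog*. Each pair in $\Theta_i$ is stabilizable, has $\operatorname{rank}B_i=m_i$, and satisfies $S=A_i+B_i\Gamma_i$ for some $\Gamma_i$.

Under Assumption 1, the eigenvalues of $\mathcal H$ have positive real parts. The containment error of [1] is

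$$e=x-x^*,\qquad x^*=\sum_{k\in\mathscr L}(\mathcal H^{-1}\mathcal G_k\mathbf 1_N)\otimes x_k,$$

where $x=\operatorname{col}(x_1,\dots,x_N)$. For a given network and controller, let $J$ be the supremum of $\limsup_{t\to\infty}\|e(t)\|$ over initial states and attacks of size at most one.

The equilibrium subspace of follower $i$ is $\mathcal E_i=\{v:A_iv\in\operatorname{im}B_i\}$. Stabilizability gives $\operatorname{rank}[A_i\ B_i]=n$, so $\dim\mathcal E_i=m_i$. Let $\Pi_i$ be the orthogonal projector onto $\mathcal E_i^\perp$. The *heterogeneity margin* $\gamma$ is defined by

$$G=\sum_{i=1}^N\Pi_i,\qquad \gamma=\sqrt{\lambda_{\min}(G)}.$$

It vanishes exactly when the $\mathcal E_i$ share a nonzero vector. A standard covert-attack argument gives the benchmark.

**Lemma 1:** Every deterministic causal controller that observes only the $\bar x_i$ and the leaders has $J\ge1/(2\gamma)$, where $1/0=\infty$.

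**Proof:** Let $v$ be a unit eigenvector of $G$ for $\gamma^2$, and put

$$v_i=v-\Pi_iv\in\mathcal E_i,\qquad\text{so that}\qquad \sum_i\|v_i-v\|^2=\gamma^2.\tag{2}$$

Testing $G$ on $\mathcal E_1$ gives $\gamma^2\le N-1$. Hence $\sum_i\|v_i\|^2=N-\gamma^2\ge1$.

For $2\gamma|z|\le1$, the constant attack $\delta_i^s=-zv_i$, $\delta_i^a=-zB_i^+A_iv_i$ has size at most one. Shift each initial state by $zv_i$. The measurements then equal those of the attack-free run, and $x_i$ stays shifted by $zv_i$. For one of the two signs of $z$, we get $\limsup\|e\|\ge|z|$. ∎

**Definition 1:** A *linear protocol* has controller states $\zeta_i$ and messages $y_i$ of fixed finite dimensions, and takes the form

$$\begin{aligned}y_i&=D_i\operatorname{col}(\zeta_i,\bar x_i),\\ \operatorname{col}(\dot\zeta_i,u_i)&=F_i\operatorname{col}\big(\zeta_i,\bar x_i,(y_j)_{j\in\mathcal N_i},(x_k)_{g_{ik}>0}\big).\end{aligned}\tag{3}$$

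Let $\mathcal M$ be the state matrix of the followers and their controllers. We require internal stability, and set $J=\infty$ unless $\mathcal M$ is Hurwitz.

A *local design* is a collection of maps $\theta_i\mapsto(D_i,F_i)$ on $\Theta_i$. The maps may depend on $i$, $S$, the graph and all the catalogs. The design is called Borel, Lipschitz or $\alpha$-Hölder if these maps are.

**Problem 1:** For a local design, let $J^*(\epsilon)$ be the supremum of $J$ over networks in $\Theta_1\times\dots\times\Theta_N$ with $\gamma\ge\epsilon$. Find the slowest growth of $J^*(\epsilon)$, as $\epsilon\to0$, that one design chosen independently of $\epsilon$ can achieve.

## III. Local Controller Design and Its Limits

### A. A Protocol With Adjustable Damping

Put $Z_i=((I-B_iB_i^+)A_i)^+$. Since $\operatorname{rank}[A_i\ B_i]=n$, the matrix $(I-B_iB_i^+)A_i$ has range $(\operatorname{im}B_i)^\perp$ and kernel $\mathcal E_i$. Therefore

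$$Z_iB_i=0,\qquad Z_iA_i=\Pi_i,\qquad \Pi_iZ_i=Z_i.\tag{4}$$

Let $K_i=-B_i^TP_i$, where $P_i$ is the stabilizing solution of $A_i^TP_i+P_iA_i+I-P_iB_iB_i^TP_i=0$. Put $\bar A_i=A_i+B_iK_i$ and $\Gamma_i=B_i^+(S-A_i)$. The Riccati solution is analytic in a stabilizable pair [15], and pseudoinverses are smooth at constant rank. Hence all these matrices, and $\Pi_i$, are Lipschitz on $\Theta_i$. By compactness, the $\bar A_i$ are uniformly exponentially stable.

Each follower first forms the residual

$$r_i=\eta_i-Z_i\bar x_i,\qquad \dot\eta_i=\Pi_i\bar x_i-r_i.\tag{5}$$

Fix a directed closed walk $1=i_0,i_1,\dots,i_R=1$ that visits every follower. For each $i$, choose $k(i)\in\{1,\dots,R\}$ with $i_{k(i)}=i$. Give follower $i$ a constant vector $\phi_i$, and give follower 1 an additional vector $\phi_0$ of the same dimension. The *damping* is

$$\beta=\sum_{i=1}^N\phi_0^T\phi_i .$$

Follower 1 keeps an estimate $\hat\delta\in\mathbb R^n$ and its derivative. It sends

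$$(q_0,\nu_0,Y_0,\sigma_0)=(\hat\delta,\ \dot{\hat\delta},\ \dot{\hat\delta}\phi_0^T,\ 0).$$

Let $\ell=\kappa/(s+\kappa)$, where each application of $\ell$ is a separate first-order filter. For $k=1,\dots,R$, follower $i=i_k$ runs

$$\begin{aligned}(q_k,\nu_k,Y_k)&=\ell\,(q_{k-1},\nu_{k-1},Y_{k-1}),\\ \sigma_k&=\ell\Big[\sigma_{k-1}+\mathbb 1_{\{k=k(i)\}}\big(\ell^{k-1}r_i-\Pi_i(q_{k-1}+\nu_{k-1})-Y_{k-1}\phi_i\big)\Big].\end{aligned}\tag{6}$$

Follower 1 closes the loop with $\ddot{\hat\delta}=\sigma_R$. Follower $i$ sets $\hat\delta_i^s=q_{k(i)}$ and $\hat x_i=\bar x_i-\hat\delta_i^s$, and applies

$$\begin{aligned}u_i&=\Gamma_i\xi_i+K_i(\hat x_i-\xi_i)-\hat\delta_i^a,\\ \hat\delta_i^a&=\eta_i'+B_i^+\hat x_i,\qquad \dot\eta_i'=-\hat\delta_i^a-B_i^+A_i\hat x_i-u_i,\\ \dot\xi_i&=S\xi_i+c_0\Big(\sum_ja_{ij}(\xi_j-\xi_i)+\sum_kg_{ik}(x_k-\xi_i)\Big).\end{aligned}\tag{7}$$

The last line is the leader observer used in [1]. We choose $c_0$ so that $I\otimes S-c_0\mathcal H\otimes I$ is Hurwitz, which gives $\xi-x^*\to0$. Equations (5)–(7) have the form (3).

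The analysis reduces to a scalar estimate.

**Lemma 2:** Let $0<\lambda\le b\le\bar b$ and $\kappa\ge2R(6\bar b+2\sqrt{\bar b}+4)$. Put $L=\ell^R$ and $d(s)=s^2+L(s)(bs+\lambda)$. Then $d$ has no zero with $\operatorname{Re}s\ge0$, and

$$\Big\|\frac{s+bL}{d}\Big\|_1+\sqrt\lambda\,\Big\|\frac Ld\Big\|_1\le15\Big(\frac1b+\frac b\lambda\Big).$$

**Proof:** Let $d_0=s^2+bs+\lambda$, and let $y$ be the impulse response of $1/d_0$. We first show that

$$\|s/d_0\|_1\le\frac4b,\qquad \|1/d_0\|_1\le\frac1\lambda+\frac2{b\sqrt\lambda}.\tag{8}$$

If $b^2\ge4\lambda$, then $y$ is nonnegative and unimodal, with integral $1/\lambda$. Also $\dot y+by=1-\lambda\int_0^ty\le1$. Thus $\int|\dot y|=2\max y\le2/b$.

Otherwise $y=e^{-bt/2}\sin(\omega t)/\omega$ with $\omega^2=\lambda-b^2/4$. Then $|\dot y|\le e^{-bt/2}(1+bt/2)$ and $\int|y|=\lambda^{-1}\coth(\pi b/(4\omega))$. The inequality $\coth z\le1+1/z$ gives (8).

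Now write $d=d_0(1-\Lambda E)$, where

$$\Lambda=\frac{1-L}s=\frac1{s+\kappa}\sum_{k=0}^{R-1}\ell^k,\qquad E=\frac{s(bs+\lambda)}{d_0}=b+\frac{(\lambda-b^2)s-b\lambda}{d_0}.$$

We have $\|\Lambda\|_1\le R/\kappa$. By (8), $\|E\|_1\le6b+2\sqrt\lambda+4$. Hence $\|\Lambda E\|_1\le1/2$. This excludes zeros with $\operatorname{Re}s\ge0$ and gives $\|d_0/d\|_1\le2$.

Since $\|L\|_1=1$, the left side of the claim is at most $2(6/b+b/\lambda+3/\sqrt\lambda)$. Finally, use $2/\sqrt\lambda\le1/b+b/\lambda$. ∎

**Theorem 1:** Let Assumptions 1 and 2 hold, with $\gamma>0$ and $0\le\beta\le\bar\beta$. Choose $\kappa$ as in Lemma 2 with $\bar b=\bar\beta+N$. Then (5)–(7) is internally stable, and

$$J\le C\Big(\frac1{\beta+\gamma^2}+\frac{\beta+\gamma^2}{\gamma^2}\Big),\tag{9}$$

where $C$ depends on the vectors $\phi_i$ only through $\bar\beta$. In particular:

1. Taking all $\phi_i=0$ gives a Lipschitz local design with $J\le C\gamma^{-2}$.
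2. If follower 1 is told $\gamma$, taking $\phi_0=\gamma$, $\phi_1=1$ and all other $\phi_i=0$ gives $J\le C\gamma^{-1}$.

**Proof:** Consider an attack of size at most one. Transfer-function identities below hold up to decaying terms.

By (1), (4) and (5), we have $\dot r_i=-r_i+\Pi_i\delta_i^s-Z_i\dot\delta_i^s$. Therefore

$$r_i=\Pi_i(\delta_1^s+w_i),\qquad w_i=\frac1{s+1}\big(\delta_i^s-\delta_1^s-Z_i\dot\delta_i^s-\dot\delta_1^s\big).$$

Connectivity gives $\|\delta_i^s-\delta_1^s\|\le N$, so $\|w_i\|\le C$. Each contribution to $\sigma_R$ passes through exactly $R$ filters. Hence

$$s^2\hat\delta=L\Big[\sum_ir_i-G\hat\delta-s(\beta I+G)\hat\delta\Big].\tag{10}$$

Suppose the estimator has an unforced mode with $\operatorname{Re}s\ge0$. All its filter states are determined by $\hat\delta$, so $\hat\delta\ne0$. By (10), $d(s)=0$ for some eigenvalue $\lambda\in[\gamma^2,N]$ of $G$, with $b=\beta+\lambda$. This contradicts Lemma 2, so the estimator is stable.

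For a unit eigenvector $v$ of $G$ with eigenvalue $\lambda$, equation (10) gives

$$v^T(\delta_1^s-\hat\delta)=\frac{s+bL}{d}\,v^T\dot\delta_1^s-\frac Ld\sum_i(\Pi_iv)^Tw_i .$$

Since $\sum_i\|\Pi_iv\|^2=\lambda$, the last sum is at most $C\sqrt\lambda$ in modulus. Lemma 2 now bounds $\limsup\|\delta_1^s-\hat\delta\|$ by the right side of (9).

The errors $\tilde\delta_i^s=\delta_i^s-\hat\delta_i^s$ and $\tilde\delta_i^a=\delta_i^a-\hat\delta_i^a$ satisfy

$$\begin{aligned}\tilde\delta_i^s&=(\delta_i^s-\delta_1^s)+\frac{1-\ell^{k(i)}}s\,\dot\delta_1^s+\ell^{k(i)}(\delta_1^s-\hat\delta),\\ \tilde\delta_i^a&=\frac1{s+1}\big(\dot\delta_i^a-B_i^+(sI-A_i)\tilde\delta_i^s\big).\end{aligned}$$

They obey the same bound, because the bracket in (9) is at least one. Finally,

$$\dot e_i=\bar A_ie_i+B_iK_i\tilde\delta_i^s+B_i\tilde\delta_i^a+B_i(\Gamma_i-K_i)(\xi_i-x_i^*),$$

which proves (9). With zero attacks and zero leader states, this cascade shows that all states, including $\eta_i$ and $\eta_i'$, tend to zero. Thus $\mathcal M$ is Hurwitz. The two special cases are $\beta=0$ and $\beta=\gamma\le\sqrt N$. ∎

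### B. Slow Modes Force Large Errors

For the lower bounds, set the leader states to zero, so that $e=x$. Let $p$ collect the entries of all $A_i,B_i,D_i,F_i$. The closed-loop matrices are polynomials in $p$.

Fix $p^0$ with models in the catalogs and $\gamma=0$. Choose a small $\eta>0$ and put

$$\mathcal R=\{s:|\operatorname{Re}s|<\eta,\ |\operatorname{Im}s|<1/\eta\}.$$

We require that $\mathcal R$ contain all imaginary-axis eigenvalues of $\mathcal M(p^0)$. We also require that its other eigenvalues, and those of $\bar A_1$ at $p^0$, satisfy $|\operatorname{Re}s|>\eta$. The sum of the eigenvalues in $\mathcal R$ is

$$\tau(p)=\frac1{2\pi\mathrm j}\oint_{\partial\mathcal R}s\operatorname{tr}(sI-\mathcal M(p))^{-1}\,ds .$$

This function is holomorphic near $p^0$ and real for real $p$. Let $\iota(p)$ count the imaginary-axis eigenvalues of $\mathcal M(p)$ with multiplicity.

**Lemma 3:** There is $c>0$ such that the following hold for all real $p$ near $p^0$ whose models lie in the catalogs.

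1. If $\iota(p)\ge\iota(p^0)$, then $\tau(p)=0$.
2. If $J(p)<\infty$, then $-\tau(p)\ge c/J(p)$.

**Proof:** Near $p^0$, exactly $\iota(p^0)$ eigenvalues lie in $\mathcal R$, and the others stay off the imaginary axis. If $\iota(p)\ge\iota(p^0)$, all eigenvalues in $\mathcal R$ are imaginary. Conjugate symmetry proves the first claim.

If the second claim fails, there is a sequence $p\to p^0$ with $\mathcal M(p)$ Hurwitz, $J(p)<\infty$ and $\tau(p)J(p)\to0$. In particular, $\mathcal M(p^0)$ has no eigenvalue with positive real part. Choose $v,v_i$ as in (2), and pass to a subsequence along which $v$ converges. Given a scalar signal $z$, use the attack

$$\begin{gathered}\dot\chi_i=\bar A_i\chi_i-v_i\dot z,\qquad\chi_i(0)=0,\\ \delta_i^s=-\chi_i-vz,\qquad \delta_i^a=K_i\chi_i-B_i^+A_iv_iz .\end{gathered}\tag{11}$$

Its size is at most $C\sup|\dot z|$. The shifted state $x_i'=x_i-\chi_i-v_iz$ satisfies

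$$\dot x_i'=A_ix_i'+B_iu_i,\qquad \bar x_i=x_i'+(v_i-v)z.\tag{12}$$

Let $\Phi(s)$ be the closed-loop transfer matrix from $\delta^s$ to $x_1$. By (12), the transfer function from $z$ to $v^Tx_1$ is

$$T(s)=-v^T(sI-\bar A_1)^{-1}\bar A_1v_1+v^T\Phi(s)\operatorname{col}(v_i-v).$$

Taking $z=\sin(\omega t)/\omega$ gives $|T(\mathrm j\omega)|\le CJ|\omega|$. Hence $T(0)=0$. The function $g=T/s$ is thus stable and strictly proper, with $\|g\|_\infty\le CJ$.

Write $g=g_1+g_2$, where $g_1$ is the sum of the principal parts at the poles in $\mathcal R$. The poles of $g_2$ lie inside a fixed contour in $\{\operatorname{Re}s<-\eta\}$, on which $g$ is uniformly bounded. Cauchy's formula gives $\|g_2\|_\infty\le C$. Since $J$ is bounded below by Lemma 1, we obtain $\|g_1\|_\infty\le CJ$.

On $\partial\mathcal R$, the matrix $\Phi$ is uniformly bounded and $\|\operatorname{col}(v_i-v)\|=\gamma\to0$. The first term of $T$ is holomorphic in $\mathcal R$, and its value at zero is $v^Tv_1\to1$. Therefore the sum $\varrho$ of the residues of $g$ in $\mathcal R$ tends to one.

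Let $\mathfrak d$ be the monic factor of $\det(sI-\mathcal M(p))$ whose roots lie in $\mathcal R$. Its degree $l$ is positive because $\varrho\ne0$, and

$$g_1=\frac{\mathfrak n}{\mathfrak d},\qquad \mathfrak d=s^l-\tau s^{l-1}+\cdots,\qquad \mathfrak n=\varrho s^{l-1}+\cdots.$$

For $0\le k<1/\|g_1\|_\infty$, the monic polynomial $\mathfrak d-k\mathfrak n$ has no imaginary root. It is Hurwitz at $k=0$, and hence throughout this interval. Its second coefficient $-\tau-k\varrho$ is therefore positive. It follows that

$$-\tau\ge\frac{\varrho}{\|g_1\|_\infty}\ge\frac cJ,$$

a contradiction. ∎

**Remark 1:** When $\gamma=0$, take $z=t$ in (11). By (12), this attack of finite size leaves all measurements unchanged and displaces the followers without bound. The boundedness statement in [1, Theorem 1] therefore needs an additional hypothesis excluding $\gamma=0$. We compare designs only on networks with $\gamma>0$.

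### C. Single-Input Followers

Suppose all $m_i=1$. Then

$$\tfrac12\max_i\|\Pi_i-\Pi_1\|\le\gamma\le\sqrt N\max_i\|\Pi_i-\Pi_1\|.\tag{13}$$

Indeed, $\|\Pi_iv\|=\|\Pi_i-(I-vv^T)\|$ for every unit vector $v$. Taking $v\in\mathcal E_1$ gives the upper bound. Taking the minimizer in (2) and applying the triangle inequality gives the lower bound.

We use Assouad's theorem [12] in the following form. For every subset $\mathcal X$ of a Euclidean space and every $0<\alpha<1$, there is a map $f$ from $\mathcal X$ into a finite-dimensional Euclidean space such that

$$\|f(\Pi)-f(\Pi')\|\asymp\|\Pi-\Pi'\|^\alpha\qquad(\Pi,\Pi'\in\mathcal X).\tag{14}$$

**Theorem 2:** Let Assumptions 1 and 2 hold, let all $m_i=1$, and let $0<\alpha\le1$.

1. There is an $\alpha$-Hölder local design with $J\le C\gamma^{-\max\{1,2\alpha\}}$ on every network with $\gamma>0$.
2. Suppose all catalogs contain a common Lipschitz arc $\theta(\varphi)$, $0\le\varphi\le1$, whose projectors satisfy $\|\Pi(\varphi)-\Pi(\varphi')\|\ge c|\varphi-\varphi'|$. Then every $\alpha$-Hölder local design, of any order, satisfies
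$$J^*(\epsilon)\ge c\,\epsilon^{-\max\{1,2\alpha\}}\quad\text{for all sufficiently small }\epsilon .$$

**Proof:** For $\alpha=1$, the first claim is part of Theorem 1. For $1/2\le\alpha<1$, apply (14) to the set of projectors and put $f_i=f(\Pi_i)$. Choose

$$\phi_0=\operatorname{col}(1,f_1,\|f_1\|^2),\qquad \phi_i=\operatorname{col}(\|f_i\|^2,-2f_i,1).$$

Each vector depends only on its owner's model and is $\alpha$-Hölder in it. By (13) and (14),

$$\beta=\sum_i\|f_i-f_1\|^2\asymp\gamma^{2\alpha}.$$

Thus (9) gives $J\le C(\gamma^{-2\alpha}+\gamma^{2\alpha-2})\le C\gamma^{-2\alpha}$. For $\alpha<1/2$, use the design for $1/2$, which is also $\alpha$-Hölder on the compact catalogs.

For the second claim, we may assume that $J<\infty$ whenever $\gamma>0$. Otherwise $J^*(\epsilon)=\infty$ for small $\epsilon$.

Give follower 1 the model $\theta(\varphi)$, and give all others $\theta(\varphi')$. By (13), $\gamma\asymp|\varphi-\varphi'|$. Lemma 1 then gives $J^*(\epsilon)\ge c/\epsilon$.

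By locality, the closed-loop parameter splits as $p=(P(\varphi),Q(\varphi'))$, where $P$ and $Q$ are $\alpha$-Hölder. Choose $\varphi_0\in(0,1)$ minimizing $\iota(P(\varphi),Q(\varphi))$, and apply Lemma 3 at this point. It gives $\tau(P(\varphi),Q(\varphi))=0$ for all $\varphi$ near $\varphi_0$.

For $\varphi\ne\varphi'$ near $\varphi_0$, abbreviate the values of $P,Q$ at the two points by $P,Q$ and $P',Q'$. The mixed second derivatives of $\tau$ are bounded, so

$$\begin{aligned}-\tau(P,Q')-\tau(P',Q)&=\tau(P,Q)+\tau(P',Q')-\tau(P,Q')-\tau(P',Q)\\&\le C\|P-P'\|\,\|Q-Q'\|\\&\le C|\varphi-\varphi'|^{2\alpha}.\end{aligned}\tag{15}$$

By Lemma 3, both terms on the left are positive, and the first is at least $c/J(P,Q')$. Hence $J(P,Q')\ge c|\varphi-\varphi'|^{-2\alpha}$. Take $\varphi=\varphi_0$ and $\varphi'=\varphi_0+C\epsilon$, with $C$ large enough that $\gamma\ge\epsilon$. ∎

**Remark 2:** By (14), the order-optimal design with $\alpha=1/2$ is nowhere differentiable along the arc. Roughness is also necessary. For any continuous local design, $\iota(P(\varphi),Q(\varphi))$ is upper semicontinuous and integer valued. It is therefore locally constant on an open dense set. If $P$ and $Q$ are differentiable at even one point of this set, (15) forces $J^*(\epsilon)\ge c\epsilon^{-2}$.

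### D. Multi-Input Followers

Let $n=6$. Let $S$ have entries $S_{k,k+1}=1$ and $S_{k+1,k}=-1$, and zeros elsewhere. Its eigenvalues are $2\mathrm j\cos(k\pi/7)$, $k=1,\dots,6$, and none is real.

For $\mathsf a=(a_0,a)$ and $\mathsf b=(b_0,b)$ in $\Omega=[-r,r]^5\subset\mathbb R\times\mathbb R^4$, define

$$v(\mathsf a)=\begin{bmatrix}1\\a_0\\a\end{bmatrix},\qquad U(\mathsf b)=\begin{bmatrix}1&0\\b_0&-b^T\\0&I_4\end{bmatrix},\qquad w(\mathsf b)=\begin{bmatrix}-b_0\\1\\b\end{bmatrix}.$$

The catalogs are

$$\Theta_1=\{(S,Sv(\mathsf a)):\mathsf a\in\Omega\},\qquad \Theta_i=\{(S,SU(\mathsf b)):\mathsf b\in\Omega\}\quad(i\ge2).\tag{16}$$

The first coordinate vector is cyclic for $S$, and $S$ is invertible. So all pairs in $\Theta_1$ are controllable for a small fixed $r>0$. The other pairs have input rank five. An uncontrollable mode would thus have a real left eigenvector, which is impossible. Assumption 2 holds with $\Gamma_i=0$.

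Give all followers $i\ge2$ the same $\mathsf b$. Then $\mathcal E_1=\operatorname{span}v$ and $\mathcal E_i=w^\perp$. Define the *offset*

$$h=w^Tv=a_0-b_0+a^Tb .$$

If $h=0$, then $\gamma=0$. In general,

$$\gamma^2\ge\lambda_{\min}(\Pi_1+\Pi_2)=1-\sqrt{1-\frac{h^2}{\|v\|^2\|w\|^2}}\ge ch^2.\tag{17}$$

Let $\mu_h$ be the image of Lebesgue measure under

$$(a_0,a,b)\mapsto\big((a_0,a),\ (a_0+a^Tb-h,\ b)\big),$$

restricted to $\Omega\times\Omega$. It is a finite measure on the pairs with offset $h$, and $\mu_0\ne0$. Averaging against $\mu_h$ produces two derivatives in $h$, however rough the factors are.

**Lemma 4:** Let $f_1,f_2$ be bounded real Borel functions on $\Omega$. Then $I(h)=\int f_1(\mathsf a)f_2(\mathsf b)\,d\mu_h$ is twice continuously differentiable, and

$$|I''(h)|\le4\pi^2\|f_1\|_{L^2}\|f_2\|_{L^2}.$$

**Proof:** Extend the functions by zero, and let hats denote Fourier transforms in the first coordinate. Parseval's identity and Fubini's theorem give, for every $h$,

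$$I(h)=\frac1{2\pi}\int e^{-\mathrm j\omega h}\,\Xi(\omega)\,d\omega,\qquad \Xi(\omega)=\iint\overline{\hat f_1(\omega,a)}\,\hat f_2(\omega,b)\,e^{\mathrm j\omega a^Tb}\,da\,db .$$

Here $\Xi$ is integrable, by Cauchy–Schwarz in $\omega$ and compact support in $(a,b)$. Plancherel's theorem in $\mathbb R^4$ gives

$$|\Xi(\omega)|\le(2\pi/|\omega|)^2\,\|\hat f_1(\omega,\cdot)\|_{L^2}\|\hat f_2(\omega,\cdot)\|_{L^2}.$$

Hence $\int\omega^2|\Xi|\,d\omega\le(2\pi)^3\|f_1\|_{L^2}\|f_2\|_{L^2}$. We may therefore differentiate twice under the integral. ∎

**Theorem 3:** Let Assumption 1 hold, with the catalogs (16). Every Borel local design, of any order, satisfies

$$J^*(\epsilon)\ge c\,\epsilon^{-2}\quad\text{for all sufficiently small }\epsilon .$$

The same holds if the followers broadcast a fixed finite number of bits before choosing their gains. Here the speaker is determined by the preceding bits. Each bit, and each final gain, is a Borel function of its owner's model and the bits already sent.

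Theorem 1 attains this exponent locally, and attains $J\le C\gamma^{-1}$ when follower 1 is told $\gamma$.

**Proof:** Again assume that $J<\infty$ whenever $\gamma>0$.

The pairs $(\mathsf a,\mathsf b)$ producing a given bit string form a Borel rectangle $X\times Y$, since each bit restricts only one of the two parameters. There are finitely many strings, so some rectangle has $\mu_0(X\times Y)>0$. On it, $p=(P(\mathsf a),Q(\mathsf b))$ with $P,Q$ Borel.

Let $\Sigma$ be the support of the image of $\mu_0|_{X\times Y}$ under $(P,Q)$. By compactness of the catalogs and continuity of $\gamma$, each point of $\Sigma$ has models in the catalogs and $\gamma=0$. Choose $p^0=(P^0,Q^0)\in\Sigma$ minimizing $\iota$, and define $\tau$ there.

Take $\rho>0$ so small that Lemma 3 applies within coordinatewise distance $\rho$ of $p^0$, and that the Taylor series satisfies

$$\tau(P,Q)=\sum_{\mathbf m,\mathbf n}c_{\mathbf m\mathbf n}(P-P^0)^{\mathbf m}(Q-Q^0)^{\mathbf n},\qquad \sum_{\mathbf m,\mathbf n}|c_{\mathbf m\mathbf n}|\rho^{|\mathbf m|+|\mathbf n|}<\infty .\tag{18}$$

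Let $X'\subset X$ and $Y'\subset Y$ be the sets on which $P$ and $Q$ are at coordinatewise distance less than $\rho$ from $P^0$ and $Q^0$. Since $p^0\in\Sigma$, we have $\mu_0(X'\times Y')>0$. Lemma 4, applied to the indicators of $X'$ and $Y'$, gives

$$\mu_h(X'\times Y')\ge c\quad\text{for small }|h|.\tag{19}$$

Define

$$k(h)=-\int_{X'\times Y'}\tau(P(\mathsf a),Q(\mathsf b))\,d\mu_h .$$

For $\mu_0$-almost every pair in $X'\times Y'$, we have $p\in\Sigma$ and hence $\iota(p)\ge\iota(p^0)$. The first part of Lemma 3 gives $k(0)=0$. For $h\ne0$, inequality (17) and the second part of Lemma 3 give $k(h)\ge0$.

Apply Lemma 4 to each term of (18), with

$$f_1=\mathbb 1_{X'}(P-P^0)^{\mathbf m},\qquad f_2=\mathbb 1_{Y'}(Q-Q^0)^{\mathbf n}.$$

The product of their $L^2$ norms is at most $C\rho^{|\mathbf m|+|\mathbf n|}$. Summing the second differences yields

$$0\le k(h)\le k(h)+k(-h)-2k(0)\le Ch^2 .$$

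By (19), for each small $h\ne0$ some pair in $X'\times Y'$ with offset $h$ has $-\tau\le Ch^2$. Lemma 3 gives $J\ge ch^{-2}$ for that network. By (17), we can take $h=C\epsilon$ with $\gamma\ge\epsilon$. ∎

## IV. Illustrative Example

Consider two followers with $a_{12}=a_{21}=1$, and with the leaders at the origin. Let

$$A_i=S=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B_i=\begin{bmatrix}-\sin\varphi_i\\\cos\varphi_i\end{bmatrix},\qquad v_i=\begin{bmatrix}\cos\varphi_i\\\sin\varphi_i\end{bmatrix}.$$

Then $Sv_i=-B_i$ and $\mathcal E_i=\operatorname{span}v_i$. The catalog of all angles satisfies the hypotheses of Theorem 2. For $\varphi_1=0$ and $\varphi_2=\varphi\in(0,\pi/2)$, we have $\gamma^2=1-\cos\varphi$.

We first examine the nonlinear protocol of [1, Sec. III]. With its leader observers at zero, and $j$ denoting the other follower, it reads

$$\begin{aligned}u_i&=K_i\hat x_i-\hat\delta_i^a,&\psi_i&=\bar x_i-\hat x_i-\hat\delta_i^s,\\ \dot{\hat x}_i&=(A_i+B_iK_i)\hat x_i-B_iK_i\psi_i,&\dot{\hat\delta}{}_i^s&=-\hat\delta_i^s+\bar x_j-\hat x_j .\end{aligned}$$

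Its adaptive term $\hat\delta_i^a$ vanishes whenever $K_i\psi_i=0$. The Riccati weights $Q_i=3I$, $R_i=1$ used in the simulations of [1] give $K_i=-(v_i+\sqrt5B_i)^T$.

Apply the attack $\delta_1^s=\delta_2^s=-tv_1$ and $\delta_i^a=z_i$, with constants $z_i$. It has size one. The signals

$$x_i=z_iv_i,\qquad \hat x_i=0,\qquad \hat\delta_i^s=\bar x_j+v_1,\qquad u_i=0$$

solve the closed loop provided that $K_i(x_i-x_j-v_1)=0$ for both $i$. With $c_\pm=\cos\varphi\pm\sqrt5\sin\varphi$, these conditions become

$$z_1-c_+z_2=1,\qquad z_2-c_-z_1=c_- .$$

Since $c_+c_-=1-6\sin^2\varphi$ and $\sin^2\varphi\le2\gamma^2$, their solution has

$$z_1=\frac1{3\sin^2\varphi}-1\ge\frac1{6\gamma^2}-1.$$

Thus the protocol of [1] has $J\ge1/(6\gamma^2)-1$ on this family.

An order-optimal design for the same family can be written explicitly. Define $f(\varphi)\in\mathbb C^5\cong\mathbb R^{10}$ by the Weierstrass series

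$$f^{(k)}(\varphi)=\sum_{l\ge0,\ l\equiv k\ (\mathrm{mod}\ 5)}2^{-l/2}\exp(\mathrm j\,2^{l+1}\varphi),\qquad k=0,\dots,4 .$$

This map has period $\pi$, so it is a function of the projector. For $0<\Delta=|\varphi-\varphi'|\le\pi/2$, choose $l\ge0$ with $2^l\Delta\in(\pi/4,\pi/2]$. Term $l$ changes by at least $\sqrt2\,2^{-l/2}$ between $\varphi$ and $\varphi'$. The other terms in the same coordinate change by at most

$$\frac{\pi+2}{2^{5/2}-1}\,2^{-l/2}<1.11\cdot2^{-l/2}$$

in total. Summing the same geometric bounds over all terms gives an upper bound $C2^{-l/2}$. Hence $\|f(\varphi)-f(\varphi')\|\asymp\Delta^{1/2}$, which is (14) with $\alpha=1/2$.

With this $f$, the protocol (5)–(7) achieves $J\le C\gamma^{-1}$, and each follower uses only its own angle. By Theorem 2, no Lipschitz local linear design improves on the order $\gamma^{-2}$ over this family.

## V. Conclusion

We have found matching upper and lower bounds on the cost of designing stable linear containment protocols locally under correlated attacks. For single-input catalogs containing a nondegenerate arc, the exponent is $\max\{1,2\alpha\}$, so fractal gains recover the order achievable with shared models. For the multi-input catalogs (16), the exponent is $2$ for all Borel designs.

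The constants depend on the graph and the design, and we make no claim about robustness of the fractal gains to rounding. The optimal exponent for other multi-input catalogs, including two-input followers with three states, is not determined here.

## References

[1] S. Zuo, Y. Zhang, and Y. Wang, "Resilient containment control of heterogeneous multi-agent systems against unbounded sensor and actuator attacks," arXiv:2301.07823, 2023.

[2] Y. Wang, M. Rajabinezhad, D. Panagou, and S. Zuo, "Certified resilient collision-free control framework for heterogeneous multi-agent systems against exponentially unbounded FDI attacks," arXiv:2501.00973, 2025.

[3] M. Nematollahi, K. Khorasani, and N. Meskin, "Resilient output containment under undisclosed leader dynamics and actuator attacks," arXiv:2606.27257, 2026.

[4] F. Pasqualetti, F. Dörfler, and F. Bullo, "Attack detection and identification in cyber-physical systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

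[5] R. S. Smith, "Covert misappropriation of networked control systems: Presenting a feedback structure," *IEEE Control Syst. Mag.*, vol. 35, 2015.

[6] C. Langbort and J.-C. Delvenne, "Distributed design methods for linear quadratic control and their limitations," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[7] F. Farokhi, C. Langbort, and K. H. Johansson, "Optimal structured static state-feedback control design with limited model information for fully-actuated systems," *Automatica*, vol. 49, 2013.

[8] B. Velasevic, R. Parasnis, C. G. Brinton, and N. Azizan, "Distributed linear solvers and data heterogeneity," arXiv:2304.10640, 2023.

[9] Y. Arjevani and O. Shamir, "On the iteration complexity of oblivious first-order optimization algorithms," in *Proc. ICML*, 2016, arXiv:1605.03529.

[10] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, vol. 4, 1964.

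[11] F. Alvarez, H. Attouch, J. Bolte, and P. Redont, "A second-order gradient-like dissipative dynamical system with Hessian-driven damping," *J. Math. Pures Appl.*, vol. 81, 2002.

[12] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bull. Soc. Math. France*, vol. 111, 1983.

[13] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[14] V. Lafforgue, "Un renforcement de la propriété (T)," *Duke Math. J.*, vol. 143, 2008.

[15] D. F. Delchamps, "Analytic feedback control and the algebraic Riccati equation," *IEEE Trans. Autom. Control*, vol. 29, 1984.
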